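\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\M{\mathbf M} \def\J{\mathbf J} \def\I{\mathbf I} \def\E{\mathbf E}
\def\HH{\mathbf H} \def\LL{\mathbf L} \def\Z{\mathbf Z} \def\Y{\mathbf Y}
\def\f{\mathbf f} \def\w{\mathbf w} \def\cc{\mathbf c} \def\bb{\mathbf b}
\def\q{\mathbf q} \def\g{\mathbf g} \def\x{\mathbf x} \def\y{\mathbf y} \def\0{\mathbf 0}
\def\supp{\mathcal S} \def\K{\mathcal K}
\def\RR{\mathbb R} \def\CC{\mathbb C} \def\QQ{\mathbb Q} \def\ZZ{\mathbb Z} \def\NN{\mathbb N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Undecidability of Large-Sample Candidate Removal for\\ Exact D-Optimal Designs with Algebraic Regressors}
\author{Claude}
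\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact D-optimal designs with many trials are commonly sought on the support of the optimal approximate designs. On a finite candidate set, all points outside the maximum-variance set are known to become redundant as the sample size grows, but no criterion is known that settles the remaining points. In this paper, we prove that no computable criterion exists. For finite models with real algebraic regressors, it is undecidable whether a given candidate is redundant for all large sample sizes, and whether the supports of the optimal approximate designs eventually suffice. This holds for a certain fixed number of parameters and of candidates. It also holds for models on the interval $[0,1]$ whose regression functions are polynomials with rational coefficients. In addition, we study finite models with rational regressors. For a given sample size, deciding whether a candidate supports an optimal exact design is complete for $\mathrm P^{\mathrm{NP}}$, already with two parameters; this answers a question of Harman and Rosa. The sample sizes at which a candidate is used have a density whose positivity is decidable, and they are eventually periodic if the optimal information matrix is also rational.
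\end{abstract}

\section{Introduction}

\subsection{Exact and approximate designs}

An experimenter who can afford $n$ trials must distribute them among $N$ candidate points. Candidate $i\in[N]:=\{1,\ldots,N\}$ is described by a regressor $\f_i\in\RR^m$, and we assume that the regressors span $\RR^m$. Our notation follows \cite{HR}.

An approximate design is a probability vector $\w\in\RR^N$. It is an exact design of size $n$ if the vector of replications $\cc=n\w$ is integral. The information matrix of $\w$ is
\[
 \M(\w):=\sum_{i=1}^N w_i\f_i\f_i^\top ,
\]
and for a size-$n$ design we also use the total information $\J:=n\M(\w)$. A design is D-optimal, or simply optimal, if it maximizes $\det\M(\w)$ within its class. We write $\supp^*_n$ for the union of the supports of the optimal size-$n$ designs, and $\supp^*_\infty$ for the same union over the optimal approximate designs. The latter designs share one information matrix $\M_*$, which defines the maximum-variance set
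\[
 \tilde\supp_\infty:=\{i\in[N]:\f_i^\top\M_*^{-1}\f_i=m\}.
\]

A candidate outside $\supp^*_n$ is redundant for size $n$: deleting it leaves the optimal designs unchanged. Deletion rules were first developed for approximate designs (e.g., \cite{HP}). Harman and Rosa \cite{HR} obtained such rules for exact designs and deduced the second part of the following statement. The first part belongs to the equivalence theorem \cite{KW}.

\begin{proposition}[\cite{KW}; Corollary 1 in \cite{HR}]\label{prop:hr}
We have $\supp^*_\infty\subseteq\tilde\supp_\infty$. Moreover, $\supp^*_n\subseteq\tilde\supp_\infty$ for all sufficiently large $n$.
\end{proposition}

In practice, attention is often confined to $\supp^*_\infty$. Rounding methods do so by definition \cite{PR}, and recent exchange methods do so at least in their first stage \cite{ACG,Chau}. For ordinary polynomial regression on an interval, a classical theorem says that nothing is lost once $n$ is large \cite{Salaevskii,Gaffke}. In general, however, $\tilde\supp_\infty$ cannot be replaced by $\supp^*_\infty$ in Proposition~\ref{prop:hr}. For the regressors $(1,0)^\top$, $(0,1)^\top$ and $(3/5,4/5)^\top$, we have $\supp^*_\infty=\{1,2\}$, whereas $3\in\supp^*_n$ for every odd $n\ge3$.

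We call a candidate $\ell$ \emph{eventually redundant} if $\ell\notin\supp^*_n$ for all sufficiently large $n$. Proposition~\ref{prop:hr} gives a sufficient condition for this property. A complete large-sample theory of candidate removal would give a condition that is also necessary.

\subsection{Outline of the paper}

Our main result is that no such condition can be computable. From any Turing machine, we construct a finite model with real algebraic regressors and a candidate $\ell\notin\supp^*_\infty$. If the machine never halts, then $\supp^*_n\subseteq\supp^*_\infty$ for all large $n$. If it halts, then for infinitely many $n$ every optimal size-$n$ design uses $\ell$ (Theorem~\ref{thm:main}). The numbers $m$ and $N$ do not depend on the machine. The same behavior occurs for rational polynomial models on $[0,1]$ (Theorem~\ref{thm:interval}). Thus, no algorithm can tell to which of these models the classical support property of polynomial regression extends.

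We complement this by results for finite models with rational regressors. Harman and Rosa \cite{HR} asked for the complexity of determining $\supp^*_n$ when $n$ is given. We show that membership in $\supp^*_n$ is complete for $\mathrm P^{\mathrm{NP}}$ (Theorem~\ref{thm:fixed}). For large $n$, we prove the reverse inclusion $\supp^*_\infty\subseteq\supp^*_n$, a density theorem, and eventual periodicity when $\M_*$ is rational (Theorem~\ref{thm:rational}).

Earlier complexity results concern a single sample size: the optimization problem is NP-hard \cite{Welch}, and its approximability has been studied in, e.g., \cite{DEFM,SX}. Earlier descriptions of optimal designs for all large $n$ treat particular families, such as block designs \cite{Cheng} and weighing designs \cite{AFNW}. Outside design theory, undecidability is known for integer programs with nonconvex quadratic constraints \cite{Jeroslow}, for Presburger arithmetic with algebraic scalars \cite{HNP}, and for sequences defined by polynomials and nested floor functions \cite{AK}. Our problem offers none of these devices directly. Its objective is concave, its feasible set is a discrete simplex, and $n$ is its only unbounded parameter.

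The construction rests on two ideas. First, with irrational regressors, a large exact design solves a problem of Diophantine approximation. We arrange that every tuple of integers is stored in the best approximation for infinitely many $n$. Second, two designs can be tied to high order in $1/n$, and the term that breaks the tie can be prescribed. We use this term to test whether the stored tuple solves a given equation.

Section~\ref{sec:undec} carries out the construction, Section~\ref{sec:rational} treats rational regressors, and Section~\ref{sec:concl} discusses limitations. The appendix contains the proofs not given in the text and a list of symbols.

\section{Undecidability of eventual redundancy}\label{sec:undec}

A real algebraic number is specified by an integer polynomial and an isolating interval. Exact arithmetic with such numbers, as well as quantifier elimination over $\RR$ and $\CC$, is algorithmic \cite{BPR}. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $P$ for which
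\[
 \K:=\{a\in\NN: P(a,z_1,\ldots,z_r)=0\text{ for some }z_1,\ldots,z_r\in\ZZ\}
\]
is the set of codes of halting Turing machines. We fix this $P$.

Asymptotic notation refers to $n\to\infty$ in a fixed model, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We repeatedly use the following fact. For fixed $C>0$, uniformly over symmetric $\E$ with $\tr\E=0$ and $n\I+\E$ positive semidefinite,
\begin{equation}\label{eq:quad}
 2n^2\log\det(\I+\E/n)\;
 \begin{cases}
 =-\|\E\|^2+o(1), & \|\E\|\le C,\\
 \le -C^2+o(1), & \|\E\|\ge C.
 \end{cases}
\end{equation}
The first line is Taylor's formula. The second follows because $t\mapsto\log\det(\I+t\E/n)$ is concave with zero derivative at $t=0$.

\subsection{Bundles of candidates}

We first obtain models in which the determinant is a product of prescribed linear forms. The regressors are trigonometric vectors with quadratic phases, a device familiar from signal design (e.g., \cite{Alltop}).

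Let $d\ge1$, $p\ge3d$, and $s_1,\ldots,s_d\in\{2p+1,2p+2\}$. Let $\omega_k$ be a primitive $s_k$-th root of unity. Put $\zeta:=(3+4\sqrt{-1})/5$; this number has modulus one and is not a root of unity. Let $\q_1,\ldots,\q_d\in\RR^p$ have norms below one, and let the components of each sum to zero. Identify $\CC^p$ with $\RR^m$, where $m=2p$, and define
\begin{equation}\label{eq:reg}
 \f_{kj}:=\Bigl(\sqrt{2+2q_{ki}/s_k}\;\zeta^{ki^2}\omega_k^{ij}\Bigr)_{i\in[p]},
 \qquad k\in[d],\ j\in[s_k].
\end{equation}
All these regressors have squared norm $m$. The candidates with first index $k$ form the $k$-th \emph{bundle}. A design is \emph{balanced} if it is constant on every bundle. We then write $b_k$ for the common replication number in bundle $k$, or for the common weight if the design is approximate.

\begin{lemma}\label{lem:bundle}
A balanced size-$n$ design has total information
\begin{equation}\label{eq:bal}
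 \J=\Bigl(n\I_p+\diag\Bigl(\sum\nolimits_k b_k\q_k\Bigr)\Bigr)\otimes\I_2 .
\end{equation}
Moreover, there is a rational $\delta\in(0,1)$, independent of $\q_1,\ldots,\q_d$, with the following property. Suppose that $\|\q_k\|\le\delta$ for all $k$, and that for every large $n$ some balanced size-$n$ design satisfies $\|\sum_kb_k\q_k\|\le\delta$. Then
\begin{itemize}
\item[(i)] for large $n$, every optimal size-$n$ design is balanced;
\item[(ii)] $\M_*=\I_m$, and the optimal approximate designs are the balanced designs with $\sum_kb_k\q_k=\0$.
\end{itemize}
\end{lemma}

\subsection{Prescribed higher-order terms}

By \eqref{eq:bal}, the log-determinant of a balanced design is a sum of logarithms of affine functions. Such a sum is concave, but the difference of two such sums can have an essentially arbitrary Taylor polynomial.

\begin{lemma}\label{lem:jet}
Let $D\ge1$ and $K\ge5$. Let $R$ be a real polynomial in $\x=(x_0,\ldots,x_D)$ with no terms of degree below five. There are linear forms $\lambda_i,\mu_i$, $i\in[p_0]$, with $\sum_i\lambda_i=\sum_i\mu_i=0$, such that
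\[
 A(\x):=\sum_i\log(1+\lambda_i(\x)),\qquad B(\x):=\sum_i\log(1+\mu_i(\x))
\]
have the following properties near the origin:
\begin{itemize}
\item[(i)] $A(\x)-B(\x)=R(\x)+O(\|\x\|^K)$;
\item[(ii)] $B$ is even in each coordinate, and $B(\x)=-\sum_{j=0}^D\kappa_jx_j^2+O(\|\x\|^4)$, where $0<2\kappa_j<\kappa_0$ for all $j\in[D]$.
\end{itemize}
The number $p_0$ depends only on $D$ and $K$. The coefficients of the forms are rational polynomials, depending only on $D$ and $K$, in the coefficients of $R$.
\end{lemma}

\subsection{Storing integers in the sample size}

The next lemma is the arithmetic core of the construction. In its application, $\xi$ is an integer linear function of the replications, $\nu(\xi)$ is the sample size, and $\LL\xi$ is a discrepancy that an optimal design keeps small. The determinant depends on $\xi$ only through $\nu(\xi)$ and $\LL\xi$, so any test must be expressed in these quantities.

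\begin{lemma}\label{lem:code}
There exist an integer $D$, a linear form $\nu$ on $\RR^D$ with $\nu(\ZZ^D)=\ZZ$, a real algebraic $D\times D$ matrix $\LL$, a vector $\alpha\in\RR^D$ with $\LL\alpha=\0$ and $\nu(\alpha)=1$, and finitely many polynomials $G_j(a,\y,n)$ with real algebraic coefficients, with the following properties. Given $a\in\NN$, call $\xi\in\ZZ^D$ \emph{accepted} if $G_j(a,\LL\xi,\nu(\xi))=0$ for an odd number of indices $j$.
\begin{itemize}
\item[(i)] If some $\xi$ is accepted, then $a\in\K$.
\item[(ii)] Let $a\in\K$ and let $U$ be a neighborhood of $\alpha$. There are an infinite set $\mathcal N$ of odd positive integers and accepted points $\xi_n$, $n\in\mathcal N$, with
\[
 \nu(\xi_n)=n,\qquad \xi_n/n\in U,\qquad \LL\xi_n=O(1/n).
\]
Moreover, for every $C$ and all sufficiently large $n\in\mathcal N$, no integer point $\xi\ne\xi_n$ satisfies $\nu(\xi)=n$, $\|\xi\|\le Cn$ and $\|\LL\xi\|\le C/n$.
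\end{itemize}
\end{lemma}

In the proof, a tuple of integers is written as the coefficient list of a polynomial, which is then multiplied by a high power of an algebraic unit. Half of the coordinates grow and half decay. The growing ones rotate at different speeds, so that $n$ identifies the tuple. The decaying ones obey enough multiplicative relations for the tuple to be recovered from them.

\subsection{The model}

We now combine the three lemmas. Fix the objects of Lemma~\ref{lem:code}. For every $n$, choose $\xi_n^0\in\ZZ^D$ with $\nu(\xi_n^0)=n$ and $\xi_n^0-n\alpha=O(1)$. After multiplying $\LL$ by a small positive rational number and adjusting the $G_j$, we may assume that $\|\LL\xi_n^0\|\le1$ for all $n$.

\subsubsection{The test polynomial}

Let $a\in\NN$, and consider integer points with $\nu(\xi)=n$ and $\xi=O(n)$. The numbers $G_j(a,\LL\xi,n)$ lie in a fixed number field and have bounded denominators. All their conjugates are $O(n^{\deg G_j})$. Taking norms, we find an integer $C_1$, independent of $a$, such that for large $n$ each of these numbers is either zero or at least $2n^{-C_1}$ in absolute value. Put
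\[
 T(a,\y,n):=-\prod_j\bigl(n^{2C_1}G_j(a,\y,n)^2-1\bigr).
\]
For such points and large $n$,
\begin{equation}\label{eq:sign}
 T(a,\LL\xi,n)\ge1\ \text{ if $\xi$ is accepted},\qquad T(a,\LL\xi,n)\le-1\ \text{ otherwise}.
\end{equation}

Let $K:=\deg T+6$. For a rational $\eta>0$ to be chosen below, define
\[
 R(\x):=x_0^{K-1}\,T\bigl(a,(x_1,\ldots,x_D)/x_0,\eta/x_0\bigr).
\]
This is a polynomial divisible by $x_0^5$, and its coefficients are polynomials in $a$ and $\eta$. Apply Lemma~\ref{lem:jet} to it. The resulting $p_0$ depends on neither $a$ nor $\eta$.

\subsubsection{States of balanced designs}

Set $d:=3^D+2$ and $p:=\max\{3d,2p_0\}$. We consider triples $(\xi,u_0,u_1)\in\ZZ^{D+2}$ and call $\nu(\xi)$ their level. Let
\[
 \Gamma:=\{(\xi,u_0,0):u_0\equiv\nu(\xi)\pmod 2\}.
\]
The points of level zero in $\Gamma$ form a lattice with a basis $\gamma_1,\ldots,\gamma_D$. Choose $\g_1\in\Gamma$ of level $2p+1$ such that $(2p+1)(\alpha,0,0)-\g_1$ has coordinates in $[-1/2,1/2]$ in this basis. Let $\g_1,\ldots,\g_{d-2}$ be the points $\g_1+\sum_i\epsilon_i\gamma_i$ with $\epsilon_i\in\{-1,0,1\}$. Let $\g_{d-1}\in\Gamma$ be any point of level $2p+2$, and put
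\[
 \g_d:=\g_1+(\0,-1,1).
\]
We take $s_k$ to be the level of $\g_k$. The \emph{state} of a balanced size-$n$ design is $(\xi,u_0,u_1):=\sum_kb_k\g_k$. It satisfies
\[
 \nu(\xi)=n,\qquad \xi=O(n),\qquad u_0+u_1\equiv n\pmod2,\qquad u_1=b_d .
\]

The points $\g_1,\ldots,\g_{d-1}$ generate $\Gamma$, and $(\alpha,0,0)$ is in the relative interior of their cone. It is therefore a combination of all of them with positive coefficients. This gives a neighborhood $U$ of $\alpha$ with the following property:
\begin{itemize}
\item[(S)] For large $n$, every $(\xi,u_0,0)\in\Gamma$ of level $n$ with $\xi/n\in U$ and $u_0\in\{0,1\}$ is the state of a design with $b_1\ge1$.
\end{itemize}
Indeed, write the point as a real combination of $\g_1,\ldots,\g_{d-1}$ with positive coefficients of order $n$, and round the coefficients down. The remainder lies in a fixed finite subset of $\Gamma$, so it is an integer combination with bounded coefficients.

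\subsubsection{The regressors}

Writing $\y=\LL\xi$, define a linear map into $\RR^p$ by
\[
 \q(\xi,u_0,u_1):=\eta\,\bigl(\lambda_1(u_1,\y),\ldots,\lambda_{p_0}(u_1,\y),
 \mu_1(u_0,\y),\ldots,\mu_{p_0}(u_0,\y),0,\ldots,0\bigr)^\top ,
\]
and let $\q_k:=\q(\g_k)$. The components of each $\q_k$ sum to zero. Since $A$ and $B$ have the same quadratic part,
\begin{equation}\label{eq:Q}
 \|\q(\xi,u_0,u_1)\|^2=2\eta^2Q,\qquad
 Q:=\kappa_0(u_0^2+u_1^2)+2\sum_{j=1}^D\kappa_jy_j^2 .
\end{equation}

For fixed $a$, the coefficients of the forms stay bounded as $\eta\to0$. We can therefore find, by exact computation, the first $\eta\in\{1,1/2,1/3,\ldots\}$ for which
\[
 \max_k\|\q_k\|\le\delta\quad\text{and}\quad 4\eta^2\kappa_0\le\delta^2 .
\]
The model for $a$ is given by \eqref{eq:reg}. Its regressors are real algebraic and computable from $a$. Neither $m=2p$ nor $N=\sum_ks_k$ depends on $a$. We number the candidates so that candidate $N$ belongs to bundle $d$.

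\begin{theorem}\label{thm:main}
There exist integers $m$ and $N$ and an algorithm that assigns to each Turing machine real algebraic regressors $\f_1,\ldots,\f_N\in\RR^m$ such that $\M_*=\I_m$, $\tilde\supp_\infty=[N]$, $N\notin\supp^*_\infty$, and the following holds.
\begin{itemize}
\item[(a)] If the machine does not halt, then $\supp^*_n\subseteq\supp^*_\infty$ for all sufficiently large $n$.
\item[(b)] If the machine halts, then for infinitely many $n$ every optimal size-$n$ design uses candidate $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a$ be the code of the machine, and let $\bar n\in\{0,1\}$ be the parity of $n$. By (S), the triple $(\xi_n^0,\bar n,0)$ is a state for large $n$. For this state,
\begin{equation}\label{eq:ref}
 Q\le\kappa_0\bar n+2\max_{j\in[D]}\kappa_j<\kappa_0(\bar n+1).
\end{equation}
By \eqref{eq:Q} and the choice of $\eta$, the hypotheses of Lemma~\ref{lem:bundle} hold. Thus $\M_*=\I_m$ and $\tilde\supp_\infty=[N]$. An optimal approximate design has $Q=0$, and hence $b_d=0$. On the other hand, $\q(\alpha,0,0)=\0$, and $(\alpha,0,0)$ is a positive combination of $\g_1,\ldots,\g_{d-1}$. So $\supp^*_\infty$ is the union of the first $d-1$ bundles.

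From now on, $n$ is large, so that all optimal size-$n$ designs are balanced. By \eqref{eq:quad}, \eqref{eq:bal} and \eqref{eq:Q}, an optimal state minimizes $Q$ up to $o(1)$. In view of \eqref{eq:ref} and the parity constraint, it has $\y=O(1)$ and $u_0^2+u_1^2=\bar n$. Hence bundle $d$ is not used for even $n$. For odd $n$, the pair $(u_0,u_1)$ is $(\pm1,0)$ or $(0,1)$, and bundle $d$ is used exactly in the last case.

Put $h:=\eta/n$. By \eqref{eq:bal}, a balanced design satisfies
\[
 \tfrac12\log\det\M(\w)=\Psi(\y,u_0,u_1):=A(hu_1,h\y)+B(hu_0,h\y).
\]
We have $R(0,h\y)=0$ and $R(h,h\y)=h^{K-1}T(a,\y,n)$. Therefore, uniformly for bounded $\y$, Lemma~\ref{lem:jet} gives
\begin{equation}\label{eq:tie}
 \Psi(\y,0,1)-\Psi(\y,\pm1,0)=h^{K-1}T(a,\y,n)+O(h^K).
\end{equation}
By \eqref{eq:sign}, for $\y=\LL\xi$ this difference is positive if $\xi$ is accepted and negative otherwise.

(a) Suppose that an optimal design has state $(\xi,0,1)$. Replacing its copy of bundle $d$ by a copy of bundle $1$ gives a size-$n$ design with state $(\xi,1,0)$. The difference \eqref{eq:tie} is then nonnegative, so $\xi$ is accepted. By Lemma~\ref{lem:code}(i), $a\in\K$.

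(b) Let $a\in\K$, and take $\mathcal N$ and $\xi_n$ from Lemma~\ref{lem:code}(ii), with $U$ from (S). Let $n\in\mathcal N$ be large. By (S) and the reverse replacement, $(\xi_n,0,1)$ is a state.

We have $A-B=O(\|\x\|^5)$, and $B$ is a power series in the squares of the coordinates. Hence, for bounded $\y$ and each of the three pairs $(u_0,u_1)$ above,
\[
 \Psi(\y,u_0,u_1)=B(h,\0)-\bigl(2+O(h^2)\bigr)h^2\sum_{j=1}^D\kappa_jy_j^2+O(h^5).
\]
Let $(\xi,u_0,u_1)$ be any optimal state. Comparing it with $(\xi_n,0,1)$, we obtain
\[
 \|\LL\xi\|^2=O\bigl(\|\LL\xi_n\|^2+h^3\bigr)=O(n^{-2}).
\]
Since also $\xi=O(n)$, Lemma~\ref{lem:code}(ii) yields $\xi=\xi_n$. This point is accepted, so \eqref{eq:tie} forces $(u_0,u_1)=(0,1)$.
\end{proof}

The theorem limits every method of certifying redundancy, however slow.

\begin{corollary}\label{cor:cert}
Consider models with real algebraic regressors and with $m$ and $N$ as in Theorem~\ref{thm:main}.
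\begin{itemize}
\item[(i)] The pairs consisting of a model and an eventually redundant candidate are not recursively enumerable. Thus, every sound system of algorithmically checkable certificates misses some eventually redundant candidate.
\item[(ii)] Given a model, a candidate $\ell$ and an integer $n_1\ge m$, it is undecidable whether $\ell\in\supp^*_n$ for some $n\ge n_1$. In particular, the least such $n$, when it exists, has no computable upper bound.
\end{itemize}
\end{corollary}

\subsection{Polynomial models on an interval}

Irrational numbers need not appear in the description of the model. Let the design space be $[0,1]$ and let $\f(x)$ be a vector of polynomials with rational coefficients. The sets $\supp^*_n$ and $\supp^*_\infty$ are now subsets of $[0,1]$.

\begin{lemma}\label{lem:interval}
Given real algebraic vectors $\f_1,\ldots,\f_N$ spanning $\RR^m$, one can compute $\f\in\QQ[x]^m$ and distinct algebraic points $x_1,\ldots,x_N\in(0,1)$ such that $\f(x_i)=\f_i$ for all $i$, and every optimal design on $[0,1]$, approximate or of size $n\ge m$, is supported on these points.
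\end{lemma}

Combining this lemma with Theorem~\ref{thm:main}, we obtain:

\begin{theorem}\label{thm:interval}
There is an integer $m$ for which no algorithm can decide, given $m$ linearly independent rational polynomials as regression functions on $[0,1]$, whether $\supp^*_n\subseteq\supp^*_\infty$ for all sufficiently large $n$. The same holds for the question whether $\supp^*_\infty$ carries at least one optimal size-$n$ design for all sufficiently large $n$.
\end{theorem}

\section{Finite models with rational regressors}\label{sec:rational}

\subsection{A given sample size}

For a given $n$, the set $\supp^*_n$ can be found by enumeration, and the question is the cost. Recall that $\mathrm P^{\mathrm{NP}}$ is the class of decision problems solvable in polynomial time with an oracle for an NP-complete problem.

\begin{theorem}\label{thm:fixed}
Given rational regressors, a sample size $n\ge m$ and an index $\ell$, all in binary, deciding whether $\ell\in\supp^*_n$ is $\mathrm P^{\mathrm{NP}}$-complete under polynomial-time many-one reductions. Hardness holds already for $m=2$ and for instances with a unique optimal size-$n$ design.
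\end{theorem}

Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, neither redundancy nor its absence can always be established by a certificate verifiable in polynomial time.

\subsection{Large sample sizes}

With rational regressors, the matrices $\HH_i:=\f_i\f_i^\top$ generate a discrete group. This rules out the very close approximations used in Section~\ref{sec:undec} and leaves only finitely many competitors for each $n$.

Assume that $1\in\supp^*_\infty$, and let $\supp':=\tilde\supp_\infty\setminus\supp^*_\infty$. Let $\Lambda$ be the lattice generated by $\HH_i-\HH_1$, $i\in\supp^*_\infty$. The matrix $\HH_1-\M_*$ lies in the linear span of $\Lambda$. Denote by $\Z_n$ the representative of $n(\HH_1-\M_*)$ modulo $\Lambda$ in a fixed fundamental parallelepiped.

\begin{lemma}\label{lem:list}
For rational regressors, one can compute a finite list of pairs $(\bb,\Y)$, where $\bb$ is a vector of replications on $\supp'$ and $\Y$ is a symmetric matrix, such that the following holds for large $n$. Every optimal size-$n$ design satisfies, for some pair on the list,
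\begin{equation}\label{eq:list}
 \cc|_{\supp'}=\bb,\qquad \J=n\M_*+\Z_n+\Y .
\end{equation}
Conversely, for every pair on the list, \eqref{eq:list} is satisfied by a size-$n$ design whose support contains $\supp^*_\infty$.
\end{lemma}

It remains to compare finitely many polynomials in $n$ and $\Z_n$. We do so by combining equidistribution with quantifier elimination, as is done for linear recurrences in \cite{OW,Kelmendi}.

\begin{theorem}\label{thm:rational}
Consider a finite model with rational regressors.
\begin{itemize}
\item[(a)] For all sufficiently large $n$, we have $\supp^*_\infty\subseteq\supp^*_n\subseteq\tilde\supp_\infty$.
\item[(b)] For every $\ell$, the set $\{n:\ell\in\supp^*_n\}$ has a natural density, and it is decidable whether this density is positive.
\item[(c)] Suppose that $\M_*$ is rational. Then some exact design, of size $n_*$ say, has information matrix $\M_*$. For large $n$, we have $\supp^*_{n+n_*}=\supp^*_n$, and appending this design to any optimal size-$n$ design gives an optimal design of size $n+n_*$. For such models, eventual redundancy is decidable.
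\end{itemize}
\end{theorem}

\section{Conclusions}\label{sec:concl}

Proposition~\ref{prop:hr} removes the candidates outside $\tilde\supp_\infty$ for large $n$. For rational regressors, Theorem~\ref{thm:rational}(a) shows that no candidate in $\supp^*_\infty$ is eventually redundant. In the usual case where the two sets coincide, this determines $\supp^*_n$ for all large $n$. For algebraic regressors, Theorem~\ref{thm:main} shows that no algorithm can settle the candidates between the two sets. In particular, a pattern observed in tables of optimal exact designs may break down at a sample size for which there is no computable bound.

The undecidability results have clear limits. They concern exact optimality: rounding an optimal approximate design still has efficiency $1-O(n^{-2})$. The models are specially constructed, and we have made no attempt to reduce $m$ and $N$, which are very large.

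One case remains open. For finite models with rational regressors and irrational $\M_*$, we can decide whether a candidate is used for a positive proportion of sample sizes, but we do not know whether one can decide if it is used infinitely often. It would also be interesting to find the least number of parameters for which undecidability occurs.

\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:bundle}}

\begin{proof}
For a real vector $\cc=(c_{kj})$, put $\hat c_k(t):=\sum_jc_{kj}\omega_k^{tj}$ and $\J=\sum c_{kj}\f_{kj}\f_{kj}^\top$. The real $2\times2$ block $(i,i')$ of $\J$ is in linear one-to-one correspondence with the two complex numbers
\begin{align}
 \sum_{k,j}c_{kj}(\f_{kj})_i\overline{(\f_{kj})_{i'}}
 &=\sum_k\rho_{ki}\rho_{ki'}\,\zeta^{k(i^2-i'^2)}\,\hat c_k(i-i'),\label{eq:herm}\\
 \sum_{k,j}c_{kj}(\f_{kj})_i(\f_{kj})_{i'}
 &=\sum_k\rho_{ki}\rho_{ki'}\,\zeta^{k(i^2+i'^2)}\,\hat c_k(i+i'),\label{eq:sym}
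\end{align}
where $\rho_{ki}:=\sqrt{2+2q_{ki}/s_k}$. If $\cc$ is balanced, then $\hat c_k(0)=s_kb_k$ and $\hat c_k(t)=0$ for $0<|t|\le2p$. This gives \eqref{eq:bal}.

Let $\mathcal O(\cc)$ be the part of $\J$ outside the diagonal blocks. We claim that, when all $\q_k$ are zero, $\mathcal O(\cc)=\0$ implies that $\cc$ is balanced. For $1\le t\le p-d$, use \eqref{eq:herm} with $i'\in[d]$ and $i=i'+t$. For $p-d<t\le p+1$, use \eqref{eq:sym} with $i'\in[d]$ and $i=t-i'$; here $i'<i\le p$ because $p\ge3d$. In either case, the $d$ exponents $i^2\mp i'^2$ are distinct. We thus obtain a nonsingular Vandermonde system for $\hat c_1(t),\ldots,\hat c_d(t)$. Hence $\hat c_k(t)=0$ for $1\le|t|\le p+1$. As $s_k\le2p+2$, the claim follows.

The linear map $\mathcal O$ vanishes on balanced vectors for all $\q_k$, and depends continuously on the $\q_k$. So there are $\gamma>0$ and a rational $\delta\in(0,1)$ with $\delta<\gamma/4$ such that, whenever all $\|\q_k\|\le\delta$,\[
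 \|\mathcal O(\cc)\|\ge\gamma\cdot(\text{distance of $\cc$ from the balanced vectors}).
\]
An unbalanced exact design therefore has $\|\J-n\I\|\ge\gamma/2$. The balanced design in the hypothesis has $\|\J-n\I\|\le\sqrt2\,\delta<\gamma/2$. Every size-$n$ design has $\tr\J=nm$, so \eqref{eq:quad} proves (i).

A limit point of the designs in the hypothesis has information matrix $\I_m$, which is the unique maximizer of the determinant among positive semidefinite matrices of trace $m$. Thus $\M_*=\I_m$. An optimal approximate design lies in the kernel of $\mathcal O$, so it is balanced. The computation leading to \eqref{eq:bal} now gives (ii).
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:jet}}

\begin{proof}
For linear forms $l_1,\ldots,l_j$,
\[
 \sum_{S\subseteq[j]}(-1)^{j-|S|}\log\Bigl(1+\sum_{i\in S}l_i\Bigr)
 =(-1)^{j-1}(j-1)!\;l_1\cdots l_j+O(\|\x\|^{j+1}),
\]
because the alternating sum cancels every monomial that omits some $l_i$. Any real multiple of any monomial of degree $j$ can be obtained as the leading term: take the $l_i$ to be coordinates and scale $l_1$.

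Start with two empty lists, and go through all monomials of degrees $1,\ldots,K-1$ in order of increasing degree. For each of them, use the identity to correct its coefficient in $A-B$, even if the correction is zero. Forms with a plus sign go to the $\lambda$-list and the others to the $\mu$-list. A step does not change the coefficients corrected earlier, so (i) holds at the end.

Appending the same forms to both lists preserves (i). First append the images of all current $\mu_i$ under all nonidentity sign changes of the coordinates. Then append $\pm x_j$ for $j\in[D]$. Now $B$ is even in each coordinate, and $\kappa_j\ge1$ for $j\in[D]$. Finally, append $\pm\Theta x_0$ with $\Theta:=2\sum_{j\in[D]}\kappa_j$. Then $\kappa_0\ge\Theta^2>2\kappa_j$ for $j\in[D]$.

The linear parts of $B$ and $A$ vanish, which means that $\sum\mu_i=\sum\lambda_i=0$. Every step adds a fixed number of forms and uses only ring operations over $\QQ$.
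\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:code}}

\begin{proof}
\emph{The lattice.} Choose an integer $e$ with $2^{e-3}>2(r+1)$. Let $\tau>1$ be a Salem number of degree $2e$, that is, an algebraic integer with conjugates $\tau_1^{\pm1},\ldots,\tau_e^{\pm1}$, where $\tau_1=\tau$ and $|\tau_i|=1$ for $i\ge2$. Such a number exists: take for $\tau+\tau^{-1}$ a Pisot number greater than $2$ that generates a totally real field of degree $e$ (see \cite{Salem}).

By Salem's argument, $\tau_1,\ldots,\tau_e$ are multiplicatively independent. Indeed, apply to a relation an automorphism taking $\tau_i$ to $\tau$, and compare absolute values to see that the exponent of $\tau_i$ is zero.

For a vertex $\sigma$ of the cube $\{\pm1\}^e$ and $\beta\in(\CC\setminus\{0\})^e$, write $\beta^\sigma:=\prod_i\beta_i^{\sigma_i}$. Put
\[
 \theta_\sigma:=\prod_i\tau_i^{\sigma_i}.
\]
These products imitate the type norms of the theory of complex multiplication. We have $|\theta_\sigma|=\tau^{\sigma_1}$, and no quotient $\theta_\sigma/\theta_{\sigma'}$ with $\sigma\neq\sigma'$ is a root of unity. An automorphism of $\CC$ permutes the $\theta_\sigma$ by a signed permutation of the coordinates of the cube. This action is transitive on the $2e$ facets, since $\tau$ can be mapped to each $\tau_i^{\pm1}$.

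Let $D:=2^e$ and $\chi(t):=\prod_\sigma(t-\theta_\sigma)\in\ZZ[t]$. Identify $\ZZ^D$ with the ring $\mathcal R:=\ZZ[t]/(\chi)$ by means of the basis $1,t,\ldots,t^{D-1}$. Since $\chi(0)=1$, the element $t$ is a unit of $\mathcal R$. A point $\xi\in\RR^D$ is determined by its values $\xi_\sigma:=\xi(\theta_\sigma)$. Let $\LL\xi$ list the real and imaginary parts of the $\xi_\sigma$ with $\sigma_1=-1$.

Let $\nu(\xi)$ be the constant coefficient of $\xi$, up to a sign to be fixed now. Lagrange interpolation gives
\[
 \nu(\xi)=\sum_\sigma\nu_\sigma\xi_\sigma ,
\]
where the $\nu_\sigma$ are nonzero and are permuted by automorphisms in the same way as the $\theta_\sigma$. The sum $\nu_+:=\sum_{\sigma_1=1}\nu_\sigma$ is real. It is nonzero, for otherwise the sum over every facet would vanish, contradicting $\nu(1)=\pm1$. Choose the sign so that $\nu_+>0$. Define $\alpha$ by $\alpha_\sigma=1/\nu_+$ for $\sigma_1=1$ and $\alpha_\sigma=0$ otherwise. Complex conjugation preserves $\sigma_1$, so $\alpha\in\RR^D$. Clearly, $\LL\alpha=\0$ and $\nu(\alpha)=1$.

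\smallskip
\emph{The test.} For $z=(z_0,\ldots,z_r)$, put
\[
 g_z(t):=t^{r+1}+z_rt^r+\cdots+z_1t+z_0 .
\]
Consider the set of triples $\bigl(a,(y_\sigma)_{\sigma_1=-1},n\bigr)$ for which there exist $z\in\CC^{r+1}$ and $\beta\in(\CC\setminus\{0\})^e$ such that
\begin{gather}
 P(a,z_1,\ldots,z_r)=0,\qquad g_z(\theta_\sigma)\ne0\ \text{ for all }\sigma,\label{eq:t1}\\
 y_\sigma=\beta^\sigma g_z(\theta_\sigma)\ \text{ whenever }\sigma_1=-1,\label{eq:t2}\\
 n=\sum_\sigma\nu_\sigma\beta^\sigma g_z(\theta_\sigma),\qquad
 \sum_{\sigma_1=1}\nu_\sigma\beta^\sigma g_z(\theta_\sigma)\ne0.\label{eq:t3}
\end{gather}
By quantifier elimination, this set is a Boolean combination of zero sets of polynomials with algebraic coefficients. Every Boolean function is a sum of products modulo two. Hence the indicator of the set is a sum, modulo two, of indicators of algebraic sets. For real $a$ and $n$, and in the real coordinates $\y$, each of these algebraic sets is the zero set of one sum of squares $G_j(a,\y,n)$. Thus $\xi$ is accepted exactly when \eqref{eq:t1}--\eqref{eq:t3} are solvable with $y_\sigma=\xi_\sigma$ and $n=\nu(\xi)$.

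\smallskip
\emph{Proof of (i).} Let $\xi\in\mathcal R$ be accepted, with solution $(z,\beta)$. We show that $z$ is integral.

Say that a monic $g\in\CC[t]$ of degree $r+1$ \emph{fits} a face of the cube if $\xi_\sigma=\psi^\sigma g(\theta_\sigma)$ on that face for some $\psi\in(\CC\setminus\{0\})^e$. At most one polynomial fits a face of codimension two. To see this, let $(g,\psi)$ and $(\tilde g,\tilde\psi)$ both fit, and let $i$ be a free coordinate of the face. The equations at the two ends of an edge in direction $i$ give
\[
 \psi_i^2\,g(\tau_i^2t)\,\tilde g(t)=\tilde\psi_i^2\,\tilde g(\tau_i^2t)\,g(t)
\]
at $t=\theta_\sigma$, where $\sigma$ is the end with $\sigma_i=-1$. There are $2^{e-3}>2(r+1)$ such points, so this is a polynomial identity. The zeros and poles of $g/\tilde g$ in $\CC\setminus\{0\}$ then form a finite set invariant under multiplication by $\tau_i^2$. This set must be empty. As $g$ and $\tilde g$ are monic of equal degree, $g=\tilde g$.

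By \eqref{eq:t2}, $g:=g_z$ fits the facet $\sigma_1=-1$. Since $\xi$ has rational coefficients, the image of $g$ under an automorphism of $\CC$ fits the image of this facet. So every facet is fitted by some polynomial. Two distinct facets that are not opposite meet in a face of codimension two, so all these polynomials coincide. Hence $g$ fits every facet and is fixed by every automorphism. In particular, $g\in\QQ[t]$.

Consider the nonzero numbers $\xi_\sigma/g(\theta_\sigma)$ and their ratios along the edges in direction $1$. The ratio is constant within each facet $\sigma_i=\pm1$ with $i\ge2$, and therefore on the whole cube. By \eqref{eq:t2}, there is a constant $c$ with $\xi_\sigma=c\beta^\sigma g(\theta_\sigma)$ whenever $\sigma_1=1$. Now \eqref{eq:t3} gives $c=1$. Consequently,
\[
 \xi_\sigma\xi_{-\sigma}=g(\theta_\sigma)\,g(\theta_\sigma^{-1})\quad\text{for all }\sigma .
\]
Thus the polynomial $W(t):=g(t)\cdot t^{r+1}g(1/t)$ represents the element $t^{r+1}\xi(t)\xi(t^{-1})$ of $\mathcal R$. Since $\deg W<D$, its coefficients are integers.

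Let $b$ be the least common denominator of the coefficients of $g$. As $g$ is monic, $bg$ is primitive, and so is its reversal. By Gauss's lemma, $b^2W$ is primitive, which forces $b=1$. Hence $z$ is integral, and \eqref{eq:t1} shows that $a\in\K$.

\smallskip
\emph{Proof of (ii).} Take integers $z_1,\ldots,z_r$ with $P(a,z_1,\ldots,z_r)=0$, and a small $\varepsilon>0$. Choose an odd $z_0>0$ so large that $|g_z(\theta_\sigma)/z_0-1|<\varepsilon$ for all $\sigma$. The unit $t$ has finite order modulo $2\mathcal R$. By Dirichlet's approximation theorem, there are infinitely many $j\in\NN$ with
\[
 t^j\equiv1\pmod{2\mathcal R},\qquad |\tau_i^j-1|<\varepsilon\ \text{ for all }i\ge2 .
\]
For these $j$, let $\xi:=t^jg_z(t)$ and $n:=\nu(\xi)$. Then $n\equiv z_0\pmod2$, so $n$ is odd.

If $\varepsilon$ is small and $j$ is large, then $\xi/(z_0\tau^j)$ is as close to $\nu_+\alpha$ as we wish. Hence $n$ is positive and of exact order $\tau^j$, and $\xi/n\in U$. Also $\LL\xi=O(\tau^{-j})=O(1/n)$. Conditions \eqref{eq:t1}--\eqref{eq:t3} hold with $\beta_i=\tau_i^j$, the last sum being $n-O(1/n)$. We take these points as the $\xi_n$, along a subsequence on which $n$ increases.

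Finally, fix $C$, and let $\xi'\in\mathcal R$ satisfy $\nu(\xi')=n$, $\|\xi'\|\le Cn$ and $\|\LL\xi'\|\le C/n$. All values of $\Delta:=t^{-j}(\xi'-\xi)\in\mathcal R$ are bounded independently of $j$. So $\Delta$ lies in a fixed finite set, and
\[
 0=\nu(t^j\Delta)=\sum_\sigma\nu_\sigma\Delta_\sigma\theta_\sigma^j .
\]
By the Skolem--Mahler--Lech theorem \cite{Lech}, a sum of this form vanishes for only finitely many $j$ if its coefficients are not all zero and no quotient of two different bases is a root of unity. Hence $\Delta=0$ for large $j$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:cert}}

\begin{proof}
The machines that do not halt are not recursively enumerable, so (i) follows from Theorem~\ref{thm:main}. If the problem in (ii) were decidable, a search over $n_1$ would recognize the eventually redundant candidates, contrary to (i). A computable upper bound would make that problem decidable, because each $\supp^*_n$ is computable.
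\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:interval}}

\begin{proof}
Let $|\cdot|$ be the norm whose unit ball is the convex hull of $\pm\f_1,\ldots,\pm\f_N$. We show that there are $\f\in\QQ[x]^m$ and distinct algebraic $x_i\in(0,1)$ with
\begin{equation}\label{eq:inside}
 \f(x_i)=\f_i\ \text{ for all }i,\qquad |\f(x)|<1\ \text{ for all other }x\in[0,1].
\end{equation}
Property \eqref{eq:inside} is decidable, so such data can then be found by exhaustive search.

Let $F=\QQ(\vartheta)\subset\RR$ contain all components of the $\f_i$. Take distinct $x_i=C\vartheta+c_i\in(0,1)$ with rational $C$ and $c_i$. For large $C$, no other conjugate of any $x_i$ lies in $[0,1]$. Let $\pi$ be the product of the minimal polynomials of the $x_i$. Its zeros in $[0,1]$ are the $x_i$, and they are simple.

The map $g\mapsto(g(x_i),g'(x_i))_i$ from rational polynomials of degree below $2\deg\pi$ to $F^{2N}$ is injective. By comparing dimensions, it is bijective. So some $\g\in\QQ[x]^m$ satisfies $\g(x_i)=\f_i$ and $\g'(x_i)=\0$ for all $i$.

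Choose continuous functions $\phi_i:[0,1]\to[0,1]$ with disjoint supports, equal to $1-(x-x_i)^2$ near $x_i$ and smaller than one except at $x_i$. Then $1-\sum_i\phi_i\ge2c\pi^2$ on $[0,1]$ for some $c>0$. The function $(\sum_i\phi_i\f_i-\g)/\pi^2$ extends continuously to $[0,1]$. Approximate it uniformly within $c$ by some $\mathbf r\in\QQ[x]^m$, and put $\f:=\g+\pi^2\mathbf r$. Then $|\f|\le\sum_i\phi_i+c\pi^2\le1-c\pi^2$, which gives \eqref{eq:inside}.

A nonzero positive semidefinite quadratic form is strictly smaller at an interior point of the unit ball than its maximum over the $\f_i$. Applied to $\M_*^{-1}$, this fact and the equivalence theorem prove the assertion for approximate designs. For a nonsingular exact design with a trial at $x$, let $\J_0$ be the total information of the other trials. Then
\[
 \det\J=\det\J_0+\f(x)^\top\adj(\J_0)\f(x),
\]
where $\adj(\J_0)$ is positive semidefinite and nonzero. If $x$ is none of the $x_i$, moving the trial to a suitable $x_i$ increases the determinant.
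\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
After clearing denominators, the optimal $\det\J$ is an integer of polynomial length. It can be found by binary search with an NP oracle. One more query decides whether it is attained with $c_\ell\ge1$.

For hardness, we use Krentel's $\mathrm P^{\mathrm{NP}}$-complete problem \cite{Krentel}: does the lexicographically largest satisfying assignment of a formula set the last variable to true? We may assume that the formula is a satisfiable 3-CNF. Indeed, the formula in the standard reduction describes a computation with guessed oracle answers and with certificates for the positive ones. It is satisfiable, since all answers may be guessed negative. The answers are listed first and the output bit last.

Let there be $v$ variables and $k-v$ clauses. Introduce two items for each variable, one for each truth value, and three items for each clause, with slack values $0,1,2$. Let $c_i$ be nonnegative integer multiplicities of the items. Require that exactly one item is chosen for each variable and each clause, and that in each clause the number of true literals plus the slack equals three. The solutions of these linear equations correspond bijectively to the satisfying assignments, and all have $\sum_ic_i=k$.

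Under the condition $\sum_ic_i=k$, the equations can be made homogeneous with integer coefficients. Adding them, with successive powers of a sufficiently large integer as multipliers, gives one equivalent equation $\sum_ia_ic_i=0$ with coefficients of polynomial length. Put $p_i:=2^{v-j}$ if item $i$ sets variable $j$ to true, and $p_i:=0$ otherwise.

Take $n=2k$ and the regressors
\[
 \f_0:=(0,1)^\top,\qquad
 \f_i:=\bigl(1-\tfrac12\eta^2a_i^2+\tfrac12\eta^3p_i,\ \eta a_i\bigr)^\top\ \text{ for each item }i .
\]
For every size-$n$ design, $\det\J$ is a polynomial in $\eta$. Its coefficients lie in $\frac14\ZZ$ and are bounded by an easily computed integer $H$ of polynomial length. With $\eta=1/(20H)$, two designs are therefore ordered by the first coefficient in which they differ. The constant coefficient is $c_0(2k-c_0)$, which is largest exactly for $c_0=k$. In that case,
\[
 \det\J=k^2-\eta^2\Bigl(\sum_ia_ic_i\Bigr)^2+k\eta^3\sum_ip_ic_i+O(\eta^4).
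\]
So the optimal design is unique and encodes the largest satisfying assignment. Take for $\ell$ the item that sets the last variable to true.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:list}}

\begin{proof}
The matrix $\M_*$ is algebraic. It can be computed by quantifier elimination, as can $\tilde\supp_\infty$ and $\supp^*_\infty$. Let $\w$ be an optimal approximate design with support $\supp^*_\infty$.

By Proposition~\ref{prop:hr}, we need only consider designs supported on $\tilde\supp_\infty$. For these, $\E:=\M_*^{-1/2}\J\M_*^{-1/2}-n\I$ has trace zero. Rounding $n\w$ gives a size-$n$ design with $\|\E\|\le Nm$. By \eqref{eq:quad}, every optimal design has $\|\E\|\le Nm+1$ for large $n$.

Consider the cone generated by $\HH_i$, $i\in\tilde\supp_\infty$. The generators in its smallest face containing $\M_*$ are those with $i\in\supp^*_\infty$. So we can compute a linear functional that vanishes on these generators and is positive on $\HH_i$, $i\in\supp'$. Applying it to $\J-n\M_*$ gives a computable bound on $\bb=\cc|_{\supp'}$. Furthermore,
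\[
 \Y:=\J-n\M_*-\Z_n\ \in\ \sum_{i\in\supp'}b_i(\HH_i-\HH_1)+\Lambda ,
\]
and $\|\Y\|$ has a computable bound. The list consists of all pairs satisfying this relation and these bounds. It is finite because $\Lambda$ is discrete.

Conversely, take a pair from the list. Combine $\bb$ with a rounding of $(n-\sum_ib_i)\w$. The total information of this design differs from $n\M_*+\Z_n+\Y$ by an element of $\Lambda$ of bounded norm. This element is a combination of the $\HH_i-\HH_1$, $i\in\supp^*_\infty$, with bounded integer coefficients. For large $n$, the corresponding correction leaves all replications on $\supp^*_\infty$ positive.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rational}}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:hr} and the converse part of Lemma~\ref{lem:list}. By the same lemma, for large $n$ the set $\supp^*_n$ is determined by the signs, at $\Z=\Z_n$, of the finitely many polynomials
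\begin{equation}\label{eq:diff}
 \det(n\M_*+\Z+\Y)-\det(n\M_*+\Z+\Y'),
\end{equation}
where $\Y$ and $\Y'$ come from the list.

(b) By the theorems of Kronecker and Weyl, the multiples of $\HH_1-\M_*$ modulo $\Lambda$ are equidistributed in a closed subgroup of a torus. This subgroup is defined by the integer relations among $1$ and the coordinates of $\HH_1-\M_*$ in a basis of $\Lambda$. The coordinates are algebraic, so the relations are computable. In the fundamental parallelepiped, the subgroup is a finite union of convex polyhedral pieces. Pieces of lower dimension are null sets and can be ignored.

Restrict \eqref{eq:diff} to one piece and view it as a polynomial in $n$. Unless it vanishes identically, consider its highest coefficient that is not identically zero. The zeros of this coefficient form a null set. Outside any neighborhood of that set, the coefficient gives the sign of \eqref{eq:diff} for all large $n$, uniformly in $\Z$. Hence, apart from a set of $n$ of density zero, $\ell\in\supp^*_n$ holds exactly when $\Z_n$ lies in a computable semialgebraic subset of the subgroup. The density is the Haar measure of this subset. It is positive exactly when the subset has nonempty relative interior, which is decidable.

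(c) The optimal approximate designs form a rational polytope, so one of them is an exact design. Its size $n_*$ is computable and satisfies $n_*(\HH_1-\M_*)\in\Lambda$. Thus $\Z_{n+n_*}=\Z_n$. On each residue class modulo $n_*$, \eqref{eq:diff} is a fixed polynomial in $n$, whose eventual sign is computable. For large $n$, the optimal pairs $(\bb,\Y)$ therefore depend only on the residue class, and they can be computed. Appending the design of size $n_*$ does not change the pair.
\end{proof}

\section{Notation}

\begin{tabular}{@{}p{0.17\textwidth}p{0.78\textwidth}@{}}
$m$, $N$, $n$ & Numbers of parameters, candidates and trials\\
$\cc$, $\J$ & Replications and total information of an exact design\\
$\M_*$ & Information matrix of the optimal approximate designs\\
$\supp^*_n$, $\supp^*_\infty$ & Candidates used by some optimal size-$n$ or approximate design\\
$\tilde\supp_\infty$ & Maximum-variance set\\
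$P$, $\K$ & Diophantine polynomial and the halting set that it defines\\
$s_k$, $b_k$, $\q_k$ & Size, replication number and perturbation vector of bundle $k$\\
$(\xi,u_0,u_1)$ & State of a balanced design\\
$\nu$, $\LL$, $\alpha$ & Level, discrepancy map and central direction; see Lemma~\ref{lem:code}\\
$T$ & Test polynomial; see \eqref{eq:sign}\\
$A$, $B$, $\kappa_j$ & Sums of logarithms and their quadratic coefficients; see Lemma~\ref{lem:jet}
\end{tabular}

\end{document}
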